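# Minimax Bounds for the Cross-Validated Risk of an Arbitrary Estimator of a Continuous Treatment Rule, with Exact Rates for Large and Small Validation Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study $n$ independent observations of baseline covariates, a continuous treatment with a known density bounded below, and a binary outcome. The outcome regression is bounded away from zero and one, has $J\ge2$ bounded derivatives in the treatment, and is arbitrary in the covariates. The target is the risk of a candidate estimator of the optimal rule, as defined by van der Laan and Luedtke (2016), for rules that recommend interior doses. Kernel smoothing on validation samples of size $m\le n/2$ estimates this risk at rate $m^{-J/(2J+1)}$, whatever the candidate. We ask whether any method can guarantee more. We prove that none can when $m\ge n^{(2J+1)/(2J+3)}$. On the other hand, when $m=o(n^{(2J+1)/(2J+4)})$ the rate can be improved for every candidate, because the smoothing bias can be estimated from the training sample, however badly the candidate overfits that sample. For $m\le n^{1/4}$ the minimax rate is the parametric rate $m^{-1/2}$, although the value of a rule is not pathwise differentiable. If the covariate distribution is known, sample splitting is unnecessary. The value of any fitted rule can then be estimated at rate $n^{-1/8}$, and the minimax non-coverage probability of an interval of small fixed width is exactly of order $n^{-1/2}\log n$. The lower bounds are for a uniformly randomized treatment, and the last of them also for uniform covariates. The new estimators come from a minimax theorem and are not explicit. For $n^{1/4}\ll m\ll n^{(2J+1)/(2J+3)}$ our upper and lower bounds do not match.

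**Keywords**: Continuous treatment, cross-validation, data adaptive target parameter, individualized treatment, minimax lower bound, sample splitting, smoothing bias, super-learning

# 1 Introduction

A dose rule fitted to data should be reported with an estimate of the mean outcome it would produce. van der Laan and Luedtke (2016), henceforth VL, take as their target the mean outcome of the rule fitted on a training sample, averaged over the splits of a cross-validation scheme. Since no observed dose equals the recommended one, they smooth over doses with a kernel, and they evaluate the smoothed rule on the validation sample. They keep the validation fraction fixed and state the rate $n^{-J/(2J+1)}$.

One would like the validation sample to be small, so that nearly all the data are used to fit the rule. With $m$ validation observations, conditioning on the training sample gives the rate $m^{-J/(2J+1)}$ for any candidate estimator. This cannot be improved using one validation sample alone. The training sample seems to be of no help, since an arbitrary candidate may overfit it and the outcome regression has no structure in the covariates.

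We show that this impression is correct for large validation samples and wrong for small ones. The table gives the minimax root mean squared error for the least favorable candidate, in the model of Section 2 with a uniformly randomized treatment.

| Validation size | Order of the minimax error |
|---|---|
| $n^{(2J+1)/(2J+3)}\le m\le n/2$ | exactly $m^{-J/(2J+1)}$ |
| $n^{1/4}\le m\le n^{(2J+1)/(2J+4)}$ | between $m^{-1/2}$ and $m^{-1/2}(m^4/n)^{1/(12J)}$ |
| $m\le n^{1/4}$ | exactly $m^{-1/2}$ |

For $J=2$, the kernel rate $m^{-2/5}$ is thus optimal for $m\ge n^{5/7}$ and suboptimal for $m=o(n^{5/8})$. In the last row, the optimal estimator for a split ignores the doses and outcomes of its validation sample.

Kallus and Zhou (2018) and Ai, Fang and Xie (2024) also evaluate continuous rules by kernel weighting. They handle the dependence of the rule on the data by uniform convergence or a hold-out sample, and they bound the smoothing bias instead of removing it. The error of the cross-validation statistic for unstable algorithms has been studied by Blum, Kalai and Langford (1999), Nachum, Urbanke and Weinberger (2025), Fava (2026), and in the recent preprints [A] and [B]. Those results concern that statistic, while our lower bounds apply to all estimators.

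The closest earlier work is that of Gastpar, Nachum, Shafer and Weinberger (2024). For noiseless classification they exhibit algorithms whose error no function of the training sample can estimate, and they relate estimability to a posterior variance. Our lower bounds adapt their device of exponentially many orthogonal functions. Our upper bounds show that outcome noise reverses their conclusion, for every algorithm and at every sufficiently large sample size.

The upper bounds combine two older ideas. One additional observation carries little information (Le Cam, 1974; Axelrod et al., 2020), and an uninformative observation must have small posterior covariances with the parameter (Montanari, 2008; Raghavendra and Tan, 2012). We prove a version of this principle at a fixed sample size that also gains $J/2$ derivatives in the dose.

# 2 Formulation of the Statistical Estimation Problem

**Observed data:** The data are i.i.d. copies $O_1,\dots,O_n$ of $O=(X,A,Y)\sim P$, with covariates $X\in[0,1]^d$, dose $A\in[0,1]$ and outcome $Y\in\{0,1\}$. Write $Q_X$ for the distribution of $X$, and $\bar Q(a,x)=E_P(Y\mid A=a,X=x)$.

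**Statistical model:** Fix an integer $J\ge2$ and constants $\delta\in(0,1/4]$ and $\kappa>0$. The conditional density $g_0(a\mid x)\ge\delta$ of the dose is known. The model $\mathcal M$ contains all $P$ with this treatment mechanism for which $Q_X$ has a Lebesgue density, $\bar Q(\cdot,x)$ is $J$ times continuously differentiable, and
$$\delta\le\bar Q\le1-\delta,\qquad|\partial_a^r\bar Q|\le\kappa,\quad r=1,\dots,J.\tag{1}$$
No smoothness in $x$ is assumed, and $g_0$ need not be smooth.

**Target parameter:** A rule is a measurable map $f:[0,1]^d\to[1/4,3/4]$, with value $V_P(f)=E_P\bar Q(f(X),X)$. A candidate estimator $\hat f$ is any jointly measurable assignment of a rule to a training sample. A cross-validation scheme $B_n$ is any random split, independent of the data, into $m\le n/2$ validation and $N=n-m$ training observations. Following VL, the risk of $\hat f$ is
$$V_P(\hat f)=E_{B_n}V_P\big(\hat f(P^0_{n,B_n})\big),$$
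where $P^0_{n,B_n}$ denotes the training sample.

**Minimax error:** We study
$$R(n,m)=\sup_{\hat f}\ \inf_T\ \sup_{P\in\mathcal M}E_P\{T-V_P(\hat f)\}^2.$$
The estimator $T$ is a function of all $n$ observations and may be tailored to $\hat f$. All our bounds hold for every scheme $B_n$. Positive constants $c,C$ depend only on $J,\delta,\kappa$ and may change between occurrences.

## 2.1 Organization of article

Section 3 bounds $R(n,m)$ from above by estimating the smoothing bias from the training sample. Section 4 gives lower bounds and the resulting exact rates, including those for a discrete super-learner with a fixed library. Section 5 treats inference without sample splitting. Section 6 is a discussion.

# 3 Estimation of the risk with a small validation sample

## 3.1 The smoothed risk and its bias

By Jensen's inequality, a mean squared error bound for one split carries over to the average over splits. In this section we therefore let $O_1,\dots,O_N$ be the training sample and $f_N$ the fitted rule.

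Fix a bounded kernel $k$ supported on $[-1,1]$ with $\int k=1$ and $\int y^rk(y)dy=0$ for $1\le r<J$. For $\epsilon\le1/8$, put $k_\epsilon(y)=k(y/\epsilon)/\epsilon$ and
$$V_P(f,\epsilon)=E_P\int k_\epsilon(a-f(X))\bar Q(a,X)\,da .$$
Given the training sample, the inverse probability weighted (IPTW) average
$$\hat V=\frac1m\sum_{i>N}\frac{k_\epsilon(A_i-f_N(X_i))}{g_0(A_i\mid X_i)}\,Y_i$$
is unbiased for $V_P(f_N,\epsilon)$, and
$$E_P\{\hat V-V_P(f_N,\epsilon)\}^2\le C/(m\epsilon).\tag{2}$$

Fix a smooth $\chi:[0,1]\to[0,1]$ that equals one on $[1/8,7/8]$ and vanishes outside $[1/16,15/16]$. We regard $\tilde Q(a,x)=\chi(a)\bar Q(a,x)$ as a periodic function of $a$, and define
$$\rho_\epsilon(a,x)=\tilde Q(a,x)-\int k(y)\tilde Q(a+\epsilon y,x)\,dy .$$
Then
$$V_P(f)-V_P(f,\epsilon)=E_P\,\rho_\epsilon(f(X),X),\qquad|\rho_\epsilon|\le C\epsilon^J.\tag{3}$$

For a periodic function $u$ with Fourier coefficients $u_l$, let $\langle l\rangle=1+|l|$ and $\|u\|_s^2=\sum_l\langle l\rangle^{2s}|u_l|^2$. The operator $\Lambda^s$ multiplies $u_l$ by $\langle l\rangle^s$. We use the same notation when $u$ takes values in a Hilbert space with norm $|\cdot|$. By (1), $\|\tilde Q(\cdot,x)\|_J\le C$. By Taylor expansion, the Fourier coefficients of $\rho_\epsilon$ are $\mu_l\tilde Q_l$, where $|\mu_l|\le C\min(1,|\epsilon l|^J)$.

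## 3.2 Upper bounds for an arbitrary candidate estimator

**Theorem 1** *For every known $g_0\ge\delta$ and $1\le m\le n/2$,*
$$R(n,m)\le C\min\Big\{m^{-2J/(2J+1)},\ \ m^{-1}\max(1,m^4/n)^{1/(6J)}\Big\}.$$

For $m\ge n^{1/4}$, the second bound equals the first multiplied by $(m^{(2J+4)/(2J+1)}/n)^{1/(6J)}$. For $m\le n^{1/4}$ it is $C/m$, and by the next theorem the validation covariates alone suffice to attain it.

**Theorem 2** *Let $f_N$ be fitted by any candidate estimator on $N$ observations, and let $m$ further covariate vectors be available, without doses or outcomes. There is an estimator $T$ with*
$$\sup_{P\in\mathcal M}E_P\{T-V_P(f_N)\}^2\le C(m^{-1}+N^{-1/4}).$$
*If $Q_X$ is known, the bound $CN^{-1/4}$ is attained from the training sample alone.*

**Proof of Theorems 1 and 2:** The first bound of Theorem 1 follows from (2) and (3) with $\epsilon=m^{-1/(2J+1)}/8$.

For the remaining claims, let $\rho$ stand for either $\rho_\epsilon$ or $\tilde Q$. In the second case put $\mu_l=1$. We will estimate
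$$\Psi_P=\frac1m\sum_{i>N}\rho(f_N(X_i),X_i)$$
from $\mathcal G=\sigma(O_1,\dots,O_N,X_{N+1},\dots,X_n)$. Given the training sample, $\Psi_P$ has mean $\int\rho(f_N(x),x)\,dQ_X(x)$ and variance at most $C/m$.

Let $P$ be drawn from a finitely supported prior on $\mathcal M$. For distinct $i,i'>N$, let $\Gamma^{ii'}_{ll'}$ be the double Fourier coefficients of
$$(a,a')\mapsto\operatorname{Cov}\big(\tilde Q(a,X_i),\tilde Q(a',X_{i'})\mid\mathcal G\big).$$
The doses $f_N(X_i)$ are $\mathcal G$-measurable, so for every candidate estimator
$$\operatorname{Var}(\Psi_P\mid\mathcal G)\le\frac Cm+\frac1{m^2}\sum_{i\ne i'}\sum_{l,l'}|\mu_l\mu_{l'}\Gamma^{ii'}_{ll'}|.\tag{4}$$

We apply Lemma 2(b) below with $X^*=X_i$, with $U$ the other validation covariates, and with $W$ a constant multiple of $\tilde Q(\cdot,X_{i'})$ in the Hilbert space normed by $\|\cdot\|_J$. This gives
$$E\sum_{l,l'}\langle l\rangle^J\langle l'\rangle^{2J}|\Gamma^{ii'}_{ll'}|^2\le CN^{-1/2}.$$
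By Cauchy–Schwarz, the expectation of (4) is at most
$$\frac Cm+CN^{-1/4}\Big(\sum_l\frac{|\mu_l|^2}{\langle l\rangle^{J}}\Big)^{1/2}\Big(\sum_l\frac{|\mu_l|^2}{\langle l\rangle^{2J}}\Big)^{1/2}.\tag{5}$$
This bounds the Bayes error of the posterior mean, for every such prior. By Lemma 1 below, a single estimator $T_\rho$ has mean squared error at most (5) for all $P\in\mathcal M$.

Take $\rho=\tilde Q$. Both sums in (5) are finite because $J\ge2$, and the first claim of Theorem 2 follows. If $Q_X$ is known, we simulate $N$ covariate vectors and average $T_\rho$ over the simulation.

Now take $\rho=\rho_\epsilon$. Splitting at $|l|=1/\epsilon$ shows that the two sums are at most $C\epsilon^{J-1}$ and $C\epsilon^{2J-1}$. By (2), (3) and $N\ge n/2$,
$$E_P\{\hat V+T_\rho-V_P(f_N)\}^2\le\frac C\epsilon\Big(\frac1m+\frac{\epsilon^{3J/2}}{n^{1/4}}\Big).$$
The choice $\epsilon=\frac18\min\{1,(n/m^4)^{1/(6J)}\}$ gives the second bound of Theorem 1. □

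## 3.3 Two lemmas on posterior distributions

The first lemma converts Bayes bounds into uniform bounds.

**Lemma 1** *Let the data distributions, indexed by $P$, be absolutely continuous with respect to one probability measure $\nu$. Let each $\Psi_P$ be a function of the data with $|\Psi_P|\le C$, and let $\ell:\mathbb R\to[0,\infty)$ be even and convex. Suppose that for every finitely supported prior, some estimator $T$ has Bayes error $E\,\ell(T-\Psi_P)\le r$. Then some estimator has $\sup_PE_P\,\ell(T-\Psi_P)\le r$.*

**Proof:** Truncation to $[-C,C]$ does not increase the loss. The truncated estimators form a convex, weakly compact subset of $L^2(\nu)$. On this set, $T\mapsto E_P\ell(T-\Psi_P)$ is convex and, by dominated convergence, norm continuous. It is therefore weakly lower semicontinuous. The minimax theorem of Fan (1953) allows $\min_T$ and the supremum to be exchanged for a function that is convex and lower semicontinuous on a compact convex set in one argument, and concave in the other. The Bayes error is affine in the prior, so the theorem applies. □

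The second lemma is the main step of the argument.

**Lemma 2** *Let $P$ have a finitely supported prior on $\mathcal M$. Given $P$, let $O_1,\dots,O_N$ and $O^*=(X^*,A^*,Y^*)$ be i.i.d. from $P$, and let $U$ be independent of them. Let $W=W(P,U)$ take values in the unit ball of a separable real Hilbert space. Put $\mathcal G=\sigma(O_1,\dots,O_N,X^*,U)$ and*
$$\gamma(a)=\operatorname{Cov}\big(\bar Q(a,X^*),W\mid\mathcal G\big).$$
*Then*

*(a) $E\,|E(W\mid\mathcal G,O^*)-E(W\mid\mathcal G)|^2+E\|\gamma\|_0^2\le CN^{-1/2}$;*

*(b) $E\|\chi\gamma\|_{J/2}^2\le CN^{-1/2}$.*

**Proof:** *Step 1: a bound from symmetry.* Let $F=|W-E(W\mid\mathcal G,O^*)|^2$. Then $F\le4$, and $F$ is symmetric in the $N+1$ observations. Let $\tau=\tau_P(a,x)$ satisfy $\int\tau^2/g_0\,da\le C$ for all $P$ and $x$, and define
$$S_P(O)=\frac{\tau(A,X)\,\{Y-\bar Q(A,X)\}}{g_0(A\mid X)\,\bar Q(A,X)\{1-\bar Q(A,X)\}}.$$
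Given $P$, this variable has mean zero and, by (1), variance at most $C$. Exchangeability and Cauchy–Schwarz give
$$|E\{S_P(O^*)F\}|=\frac1{N+1}\Big|E\Big[F\Big\{S_P(O^*)+\sum_{i\le N}S_P(O_i)\Big\}\Big]\Big|\le CN^{-1/2}.\tag{6}$$

*Step 2: an exact formula for the same expectation.* Write
$$\bar W=E(W\mid\mathcal G),\qquad q(a)=E\{\bar Q(a,X^*)\mid\mathcal G\},\qquad\omega=\frac1{q(1-q)},\qquad v=\omega\gamma.$$
Since $g_0$ is known, observing $A^*=a$ does not change the posterior. By Bayes' rule, the posterior mean of $W$ becomes $\bar W+(1-q)v$ if $Y^*=1$, and $\bar W-qv$ if $Y^*=0$. The two corresponding values of $F$ differ by
$$F_1-F_0=-2\langle W-\bar W,v\rangle+(1-2q)|v|^2 .$$
Averaging $(Y^*-\bar Q)F$ over $Y^*$, given $P$ and all other variables, yields $\bar Q(1-\bar Q)(F_1-F_0)$. Hence, with $\tau$ evaluated at $(a,X^*)$,
$$E\{S_P(O^*)F\mid\mathcal G\}=\int_0^1\Big[-2\big\langle\operatorname{Cov}(\tau,W\mid\mathcal G),v\big\rangle+(1-2q)\,E(\tau\mid\mathcal G)\,|v|^2\Big]da.\tag{7}$$

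*Step 3: proof of (a).* Take $\tau=g_0\,(\bar Q-1/2)$. The integrand of (7) becomes
$$-2g_0\{q(1-q)+(q-1/2)^2\}|v|^2=-\tfrac12g_0|v|^2 .$$
By (6), $E\int g_0|v|^2da\le CN^{-1/2}$. The first expectation in (a) equals $E\int g_0\,q(1-q)|v|^2da$. Since $|\gamma|\le|v|$ and $g_0\ge\delta$, part (a) follows.

*Step 4: proof of (b).* Take $\tau=\chi\Lambda^J\tilde Q$, which is admissible because $\|\tilde Q(\cdot,x)\|_J\le C$. Put $u=\chi\gamma$ and $s=J/2\ge1$. Then $\operatorname{Cov}(\tau,W\mid\mathcal G)=\chi\Lambda^{2s}u$, so the first term of (7) is $-2\int\omega\langle u,\Lambda^{2s}u\rangle\,da$.

The function $q$ is a convex combination of regressions that satisfy (1). Thus $\omega\ge4$, and $\omega$ has $J$ uniformly bounded derivatives. Using a second cutoff, we may modify $\omega$ outside the support of $\chi$ so that it is periodic, with $\omega\ge4$ and $\|\omega\|_J\le C$. This leaves the integral unchanged. By Cauchy–Schwarz and $J\ge2$, we have $\sum_l\langle l\rangle^s|\omega_l|\le C$. Moreover,
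$$|\langle l\rangle^s-\langle l'\rangle^s|\le s\,\langle l-l'\rangle^s\langle l'\rangle^{s-1}.$$
Young's convolution inequality now gives $\|\Lambda^s(\omega u)-\omega\Lambda^su\|_0\le C\|u\|_{s-1}$. We obtain the Gårding inequality
$$\int\omega\langle u,\Lambda^{2s}u\rangle=\int\langle\Lambda^s(\omega u),\Lambda^su\rangle\ge4\|u\|_s^2-C\|u\|_{s-1}\|u\|_s\ge3\|u\|_s^2-C\|u\|_0^2 .$$
The last step uses $\|u\|_{s-1}\le\eta\|u\|_s+C_\eta\|u\|_0$ for a small $\eta>0$.

Since $\sup_a|u(a)|\le C\|u\|_s$, the second term of (7) is at most
$$C\int\big|E(\Lambda^J\tilde Q\mid\mathcal G)\big|\,|u|\,|\gamma|\,da\le C\|u\|_s\|\gamma\|_0\le\|u\|_s^2+C\|\gamma\|_0^2$$
in absolute value. Together with $\|u\|_0\le\|\gamma\|_0$, these bounds give
$$5\|u\|_s^2\le-E\{S_P(O^*)F\mid\mathcal G\}+C\|\gamma\|_0^2 .$$
Take expectations and apply (6) and part (a). □

# 4 Lower bounds for all estimators of the risk

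## 4.1 Least favorable candidate estimators

**Theorem 3** *Let $g_0\equiv1$ and $1\le m\le n/2$.*

*(a) For each $\lambda\in[1,n/m]$, there is a permutation invariant $\hat f$ that selects from a fixed library of at most $e^\lambda$ rules, such that*
$$\inf_T\sup_{P\in\mathcal M}E_P\{T-V_P(\hat f)\}^2\ge c\Big(\frac\lambda n\Big)^{2J/(2J+1)}\min\Big\{1,\Big(\frac{n^2}{\lambda^{2J+3}}\Big)^{1/(4J+2)}\Big\}.$$

*(b) There is a permutation invariant $\hat f$ for which the same quantity is at least $c/m$.*

The candidates in the proof search for a rule for which the evidence is evenly balanced between having an effect and having none. We first describe this search in an abstract experiment.

Let $0<\Delta\le1/400$ and $w\in(0,1]$, and let the parameter be $\theta\in\{0,1,\dots,D\}^K$. Each observation determines weights $\beta_b\in[-1,1]$ and signs $\xi_{bj}\in\{-1,1\}$, for blocks $b\le K$ and patterns $j\le D$. We assume the following.

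- The law of the weight vector does not depend on $\theta$. The $\beta_b$ have a common law, with $w\le P(|\beta_b|=1)\le P(\beta_b\neq0)\le4w$.
- Given the weights, the signs $\xi_{bj}$ with $\beta_b\ne0$ are independent, with means $\Delta\beta_b1\{\theta_b=j\}$.
- The likelihood ratio of $\theta$ to $0$ for one observation is $\prod_{b:\theta_b\ne0}(1+\Delta\beta_b\xi_{b\theta_b})$.

Let $L_{bj}$ be the product of $1+\Delta\beta_b\xi_{bj}$ over all $n$ observations, and $L^0_{bj}$ the product over a training sample. Let $\mu$ be the mean of $\log L^0_{bj}$ when $\theta_b=j$. It does not depend on $D$ or $K$, and we set
$$D=\lceil e^\mu\rceil,\qquad\sigma^2=nw\Delta^2 .$$

**Lemma 3** *Let $n/2\le N\le n$ and $\sigma^2\ge3$. Then $\mu\le4\sigma^2$, and the following hold with absolute constants.*

*(a) If $\theta_b=j$, then $\log L^0_{bj}$ falls in any given interval of length one with probability at most $C/\sigma$. The probability is at least $c/\sigma$ if the interval lies in $[\mu-\sigma,\mu+\sigma]$.*

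*(b) There are functions $\zeta_b$ of the training weights, with $E\zeta_b^2\le C/\sigma^2$, such that for all $y$,*
$$P(\log L^0_{bj}\in[y,y+1]\mid\text{weights})\le\begin{cases}\zeta_b,&\theta_b=j,\\ e^{-y}\zeta_b,&\theta_b\ne j.\end{cases}$$

**Proof:** Let $\theta_b=j$. The summand $\log(1+\Delta\beta_b\xi_{bj})$ is bounded by $2\Delta|\beta_b|$. Given $\Delta\beta_b=z$, its mean lies in $[0,z^2]$ and its variance is $(1-z^2)\operatorname{artanh}^2z\ge\frac34z^2$. Hence $\mu\le4\sigma^2$, and the variance $s^2$ of $\log L^0_{bj}$ lies in $[\frac38\sigma^2,16\sigma^2]$.

The Berry–Esseen theorem for independent summands holds with a constant below one (van Beek, 1972). Since the centered summands are bounded by $4\Delta$, interval probabilities differ from their normal approximations by at most $8\Delta/s\le0.02/s$. The standard normal density lies between $0.05$ and $0.4$ on $[-2,2]$, is never larger than $0.4$, and $\sigma\le2s$. This proves (a).

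Let $n_b$ be the number of training observations with $|\beta_b|=1$. Given the weights, the variance is at least $\frac34\Delta^2n_b$. The same argument proves the first case of (b) with $\zeta_b=C/(\Delta\sqrt{n_b+1})$. As $n_b$ is binomial, $E(n_b+1)^{-1}\le1/(Nw)$. The second case follows by a change of measure, because $L^0_{bj}$ is the conditional likelihood ratio of the signs with index $(b,j)$. □

**Lemma 4** *There is an absolute constant $C_0\ge2$ with the following property. Let $m\le n/2$, $mw\Delta^2\le1/100$ and $1\le K\le\sigma/C_0$. Then there is a permutation invariant selector, which maps a training sample to a pair $(b,j)$ or to nothing, such that*
$$\Psi_\theta=P_{B_n}\big(\text{a pair }(b,j)\text{ with }\theta_b=j\text{ is selected}\big)$$
*satisfies $\inf_T\max_\theta E_\theta(T-\Psi_\theta)^2\ge cK/\sigma$.*

**Proof:** Call $(b,j)$ active if $\log L^0_{bj}\in[\log D,\log D+1]$. Select the active pair if there is exactly one, and nothing otherwise. Let $\pi_{bj}$ be the probability, over $B_n$, that $(b,j)$ is selected. With $\pi_{b0}=0$, we have $\Psi_\theta=\sum_b\pi_{b\theta_b}$.

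Let the $\theta_b$ be independent, equal to $0$ with probability $1/2$ and to each $j\ge1$ with probability $1/(2D)$. They are also independent under the posterior, with probabilities
$$p_{b0}=\frac D{D+\sum_lL_{bl}},\qquad p_{bj}=\frac{L_{bj}}{D+\sum_lL_{bl}}.$$
The posterior variance of $\Psi_\theta$ is therefore at least $\sum_{b,j}p_{b0}p_{bj}\pi_{bj}^2$. On the event
$$\mathcal E_{bj}=\Big\{|\log L_{bj}-\log D|\le2,\ \ \sum_{l\ne j}L_{bl}\le8D\Big\},$$
both $p_{b0}$ and $p_{bj}$ exceed an absolute constant. By Cauchy–Schwarz, the Bayes error is at least
$$c\,\frac{\big\{\sum_{b,j}E(\pi_{bj}1_{\mathcal E_{bj}})\big\}^2}{\sum_{b,j}P(\mathcal E_{bj})}.\tag{8}$$

For the denominator, $P(\mathcal E_{bj})\le CE(p_{bj}1_{\mathcal E_{bj}})=CP(\theta_b=j,\mathcal E_{bj})$. By Lemma 3(a) for the whole sample, this is at most $C/(D\sigma)$. So the denominator is at most $CK/\sigma$.

For the numerator, fix a split and condition on $\theta_b=j$. By Lemma 3(a), $(b,j)$ is active with probability at least $c_1/\sigma$. The validation part of $\log L_{bj}$ is independent of this event. Its second moment is at most $16mw\Delta^2+(4mw\Delta^2)^2\le1/4$, so it lies in $[-1,1]$ with probability at least $3/4$. Given the weights and the signs with index $(b,j)$, each $L_{bl}$ with $l\ne j$ has mean one. Their sum is thus at most $8D$ with conditional probability at least $7/8$. It follows that
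$$P\big((b,j)\text{ active},\ \mathcal E_{bj}\mid\theta_b=j\big)\ge c_1/(2\sigma).$$

Given the weights and $\theta$, different pairs are active independently. By Lemma 3(b), the conditional expected number of active pairs in block $b'$ is at most $2\zeta_{b'}$. Hence the probability that $(b,j)$ and some other pair are both active is at most
$$2\sum_{b'}E(\zeta_b\zeta_{b'})\le CK/\sigma^2\le c_1/(4\sigma),$$
provided $C_0$ is large. So $(b,j)$ is selected and $\mathcal E_{bj}$ occurs with conditional probability at least $c_1/(4\sigma)$. Summing over $(b,j)$ with the prior weights and averaging over splits gives $\sum_{b,j}E(\pi_{bj}1_{\mathcal E_{bj}})\ge c_1K/(8\sigma)$. Substitute in (8). □

**Proof of Theorem 3:** For a constant rule, the usual two-point bound for a regression function at a point gives $cn^{-2J/(2J+1)}$ (Tsybakov, 2009, Section 2.5). This proves (a) when $\lambda$ is bounded by any given constant, and (b) when $n/m$ is. We may thus assume these quantities are large.

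Let $e_1,e_2,\dots$ be the Rademacher functions of the first coordinate of $x$. They are independent fair signs under Lebesgue measure. Below, $\eta>0$ is a small constant.

*(a)* Let $\phi$ be smooth, odd and supported in $(-4,4)$, with $|\phi|\le1$ and $\phi=1$ on $[1,2]$. Set
$$h=\tfrac1{16}(\lambda/n)^{1/(2J+1)},\qquad\Delta=\eta h^J,\qquad w=2h,\qquad a_b=\tfrac14+(8b-4)h.$$
Then $\sigma^2=2\eta^216^{-(2J+1)}\lambda$ and $mw\Delta^2\le2\eta^2$. Take
$$K=\min\{\lfloor\sigma/C_0\rfloor,\ \lfloor1/(16h)\rfloor\}\ge1 .$$
Let $X$ be uniform, and let
$$\bar Q_\theta(a,x)=\frac12+\frac\Delta2\sum_{b:\theta_b\ne0}\phi\Big(\frac{a-a_b}h\Big)e_{\theta_b}(x).\tag{9}$$
The summands have disjoint supports, so (1) holds for small $\eta$. This is an instance of the abstract experiment, with $\beta_b=\phi((A-a_b)/h)$ and $\xi_{bj}=(2Y-1)e_j(X)$.

The rule $f_{bj}(x)=a_b+he_j(x)$ has value $\frac12+\frac\Delta21\{\theta_b=j\}$, and the constant rule $a_1$ has value $\frac12$. Let $\hat f$ return $f_{bj}$ when Lemma 4 selects $(b,j)$, and the constant rule when it selects nothing. Then $V_P(\hat f)=\frac12+\frac\Delta2\Psi_\theta$. Lemma 4 gives the lower bound
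$$c\Delta^2K/\sigma\ge ch^{2J}\min\{1,1/(h\sigma)\},$$
which is the claim. The library has $KD+1$ members, and $\log(KD+1)\le6\sigma^2\le\lambda$ for small $\eta$.

*(b)* Set $\Delta=\eta/\sqrt m$, $w=1$, $\beta_b\equiv1$ and $K=\lfloor\sigma/C_0\rfloor$, where $\sigma^2=\eta^2n/m$. Let $\xi_{bj}=e_{(b-1)D+j}(X)$, and give $X$ the density $\prod_{b:\theta_b\ne0}(1+\Delta\xi_{b\theta_b})$. Take $\bar Q(a,x)=\frac12+\kappa'(a-\frac12)$ with $\kappa'=\min(\kappa,\frac12)$.

The rule $\frac12+\frac14\xi_{bj}$ has value $\frac12+\frac14\kappa'\Delta1\{\theta_b=j\}$, and the constant rule $\frac12$ has value $\frac12$. Using them as in part (a), Lemma 4 gives the bound $c\Delta^2\ge c/m$. □

## 4.2 Exact rates

**Theorem 4** *Let $g_0\equiv1$ and $1\le m\le n/2$.*

*(a) If $m\ge n^{(2J+1)/(2J+3)}$, then $R(n,m)\asymp m^{-2J/(2J+1)}$.*

*(b) If $m\le n^{1/4}$, then $R(n,m)\asymp m^{-1}$.*

*(c) Restrict the supremum in $R(n,m)$ to candidates that select from some fixed library of at most $M\ge3$ rules. If $\lambda=\min(n/m,\log M)$ is at most $n^{2/(2J+3)}$, then the restricted minimax error is of order $(\lambda/n)^{2J/(2J+1)}$.*

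The class in (c) contains every discrete super-learner over a fixed library, such as VL's $\delta$-net estimator at a fixed resolution. When $\log M\le n^{2/(2J+3)}$, part (c) gives the exact rate for this class at every validation size.

**Proof:** The lower bounds are Theorem 3, with $\lambda=n/m$ for (a). Theorem 1 gives the upper bounds in (a) and (b), and in (c) when $\lambda=n/m$.

When $\lambda=\log M$, compute the IPTW estimate of $V_P(f,\epsilon)$ from all $n$ observations for each $f$ in the library. Average the estimates of the selected rules over the splits. The error is at most the largest error over the library. By (3), Bernstein's inequality and a union bound, its second moment is at most
$$C\big\{\epsilon^{2J}+\lambda/(n\epsilon)+\lambda^2/(n\epsilon)^2\big\}.$$
Take $\epsilon=(\lambda/n)^{1/(2J+1)}/8$. □

# 5 Inference for the fitted rule without sample splitting

Suppose that $Q_X$ is known, and let $f_n$ be fitted on all $n$ observations. By Theorem 2, $V_P(f_n)$ can be estimated at rate $n^{-1/8}$. We now determine how reliable an interval of fixed width can be. Let
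$$\alpha(n,t)=\sup_{\hat f}\ \inf_T\ \sup_PP\big(|T-V_P(f_n)|>t\big),$$
where $P$ ranges over the members of $\mathcal M$ with the given $Q_X$.

**Theorem 5** *(a) For every known $g_0\ge\delta$, known $Q_X$, $t>0$ and $n\ge2$,*
$$\alpha(n,t)\le C_t\,n^{-1/2}\log n .$$

*(b) Let $g_0\equiv1$ and let $Q_X$ be uniform. There is $t_0>0$ such that, for all $t\le t_0$ and all large $n$,*
$$\alpha(n,t)\ge c\,n^{-1/2}\log n .$$

**Proof:** *(a)* Fix $\epsilon$, depending only on $t$ and the model constants, such that $|\rho_\epsilon|\le t/4$. Let $P$ have a finitely supported prior. For the analysis only, introduce further observations $O_{n+1},\dots,O_{n+r}$. Put $Z=V_P(f_n,\epsilon)$ and $Z_r=E(Z\mid O_1,\dots,O_{n+r})$.

In the space $L^2(da\,dQ_X)$, $Z$ is the inner product of $\bar Q$ with $k_\epsilon(a-f_n(x))$. The latter function is determined by the first $n$ observations and has norm at most $C_t$. Since $Q_X$ is known, a new covariate vector does not change the posterior. Lemma 2(a) with $W=\bar Q$ therefore bounds each martingale increment, and
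$$E(Z_r-Z_0)^2\le C_t\,r\,n^{-1/2}.$$

Let $\hat Z_r$ be the IPTW estimate of $Z$ based on the $r$ further observations. Hoeffding's inequality gives $E\exp\{c_tr(Z-\hat Z_r)^2\}\le2$. By conditional Jensen's inequality, the same bound holds for $Z_r-\hat Z_r$. Thus $P(|Z-Z_r|>t/4)\le4/n$ for a suitable $r\le C_t\log n$.

Take $\ell(z)=(|z|-t/2)_+^2$. Since $Z$ is bounded,
$$E\,\ell\big(Z_0-V_P(f_n)\big)\le2E(Z_r-Z_0)^2+2E\big(|Z-Z_r|-t/4\big)_+^2\le C_t\,n^{-1/2}\log n .$$
The estimator $Z_0$ uses only the observed sample. Lemma 1 gives one estimator with this bound for all $P$. Markov's inequality completes the proof, because $\ell(z)\ge t^2/4$ when $|z|>t$.

*(b)* Use (9) with $K=1$, $h=1/16$, $N=n$ and a small fixed $\Delta$. Then $\sigma\asymp\sqrt n$. We drop the block index. Let $\hat j$ maximize $L_j$, and let $f_n=f_{\hat j}$.

On $\{\hat j=j\}$, the target is $1/2$ under $\theta=0$ and $(1+\Delta)/2$ under $\theta=j$. If $t\le t_0=\Delta/5$, no estimate is within $t$ of both. Under the prior of Lemma 4, the non-coverage probability is therefore at least
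$$\frac12\sum_jE_0\big[\min(1,L_j/D)\,1\{\hat j=j\}\big]\ge\frac1{2D}\sum_jP_j(\hat j=j,\ L_j\le D).$$

Let $r=\lfloor\frac14\log n\rfloor$. By Lemma 3(a), the event $\{e^{-r}D\le L_j\le D\}$ has $P_j$-probability at least $cr/\sqrt n$ for large $n$. By Lemma 3(b), given the weights, this event has probability at most $r\zeta$. The same lemma bounds the conditional expected number of $l\ne j$ with $L_l\ge e^{-r}D$ by $2e^r\zeta$. By conditional independence, the probability that the event occurs and $\hat j\ne j$ is at most
$$2re^rE\zeta^2\le Crn^{-3/4}.$$
Hence $P_j(\hat j=j,L_j\le D)\ge cn^{-1/2}\log n$ for large $n$. □

# 6 Discussion

We have located limits on how far VL's estimation of the risk can be improved. In $V$-fold cross-validation with $V\le n^{2/(2J+3)}$ and a uniformly randomized dose, the minimax error for the least favorable candidate is $(V/n)^{J/(2J+1)}$. The cross-validated risk is then as hard to estimate as if one fold were all the data. VL's limit theorem is stated for a fixed distribution, with a variance that does not involve $V$. Theorem 4(a) shows that no estimator has a mean squared error bound of that form uniformly over distributions and candidates.

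With many more folds, the training sample can remove most of the smoothing bias. Once $m\le n^{1/4}$, the non-regularity of the target no longer affects the rate. No stability or complexity condition on the candidate is needed. The mechanism is that a noisy outcome makes it unlikely that any rule remains poised between having an effect and having none.

Three questions remain open.

1. We have not determined $R(n,m)$ for $n^{1/4}\ll m\ll n^{(2J+1)/(2J+3)}$. The exponent of $m$ in $n$ at which the kernel rate becomes optimal lies between $(2J+1)/(2J+4)$ and $(2J+1)/(2J+3)$. Likewise, we do not claim that $n^{-1/8}$ is the optimal root mean squared error in Section 5.
2. The estimators given by Lemma 1 depend on how the candidate acts on all possible samples, and on $J$, $\delta$ and $\kappa$. We have no efficient algorithm for computing them.
3. Lemma 2 uses a binary outcome and a known treatment mechanism. Extending it to an estimated $g_0$ would bring these results to observational studies.

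# References

Ai, C., Fang, Y. and Xie, H. (2024). Data-driven policy learning for continuous treatments. arXiv:2402.02535.

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*.

Blum, A., Kalai, A. and Langford, J. (1999). Beating the hold-out: bounds for K-fold and progressive cross-validation. *COLT*.

Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci.* 39, 42–47.

Fava, B. (2026). Cross-fitting under nonregularity: normality and inference via locality. arXiv:2610.02944.

Gastpar, M., Nachum, I., Shafer, J. and Weinberger, T. (2024). Which algorithms have tight generalization bounds? arXiv:2410.01969.

Kallus, N. and Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. arXiv:1802.06037.

Le Cam, L. (1974). On the information contained in additional observations. *Ann. Statist.* 2, 630–649.

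Montanari, A. (2008). Estimating random variables from random sparse observations. *Eur. Trans. Telecommun.* 19, 385–403.

Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van Beek, P. (1972). An application of Fourier methods to the problem of sharpening the Berry–Esseen inequality. *Z. Wahrsch. Verw. Gebiete* 23, 187–196.

van der Laan, M. and Luedtke, A. (2016). Ensemble super learning of the optimal treatment rule for a continuous treatment, and inference for its counterfactual mean outcome. Manuscript.

[A] The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.

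[B] How wrong can the standard error of cross-validation be? Sharp bounds for fitting, choosing, and testing on the same labels. arXiv:2612.42377.
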